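\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Learning the Whittle index on general state spaces without approximating Q-values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reinforcement learning scheme is proposed for average reward restless bandits whose arms have a general state space. Its function class $\F$ only has to approximate the Whittle index. It need not represent any Q-value or have any closure property. Under mixing, smoothing and nondegeneracy conditions, the scheme converges globally along a single trajectory. After a polynomial burn-in it attains root mean square error $\eps$ at the optimal rate $\log|\F|/\eps^2$, up to logarithms, whatever the size or dimension of the state space. In contrast, if the class is only known to contain the optimal policy for one subsidy, then exponentially many samples are needed under the same conditions.
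\end{abstract}

\section{Introduction}

Restless bandits model the sharing of a scarce resource among many evolving systems; see \cite{NinoReview} for a survey of applications. Their exact solution is intractable \cite{Papa}. The usual remedy is the index policy of Whittle \cite{Whittle}, which attaches one number to each state of each arm and serves the arms with the largest numbers. It is asymptotically optimal under a stability condition \cite{Weber}.

When the model is unknown, the index has to be learned. Avrachenkov and Borkar \cite{AB} gave a provably convergent Q-learning scheme for this purpose. It keeps a separate table of Q-values for every state, and they raised two questions: how to treat large state spaces by function approximation, and how to obtain rates. A natural response is to approximate the Q-values. For neural networks, \cite{Robledo} proves local convergence. In \cite{Xiong} the index of a given state is learned with mean square error $O(n^{-2/3})$, plus terms due to the approximation of the Q-function. The rate $n^{-1/2}$ is obtained in \cite{BLINQ} for finite arms, by estimating the model.

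The Q-values, however, form a whole family of functions, one for each subsidy, while the policy uses a single function. One would like to approximate that function and nothing else. This is the idea behind NeurWIN \cite{NeurWIN} and DeepTOP \cite{DeepTOP}, which train a parametrized index by gradient ascent, without a bound on the sample complexity. The general theory gives reason to doubt that such a bound exists. Classical policy search needs a class that is closed under policy improvement \cite{Kakade}. If the class merely contains an optimal policy, then the sample complexity is superpolynomial in the horizon, even when the transition densities are bounded \cite{KLS,Li}.

In this work we show that approximating the Whittle index $W$ is nevertheless enough. We assume that the arm mixes in time $\tau$, that its transitions have a smoothing property, that it is indexable with a slope $\kappa>0$, and that the values of $W$ have a bounded density. Let $\F$ be any finite class that approximates $W$ in mean square. Our scheme solves least squares problems over $\F$ and, with high probability, learns $W$ to accuracy $\eps$ from
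\[
\widetilde O\Big(\mathrm{poly}(\tau,1/\kappa)\,\frac{\log|\F|}{\eps^2}\Big)
\]
transitions of one trajectory, plus a polynomial burn-in (Theorem 1). To our knowledge, this is the first polynomial guarantee in which the function class has to represent only the index. The regularity assumptions alone do not explain it. Theorem 2 exhibits arms that satisfy all of them, and whose optimal policy for one subsidy lies in a known class of size $2^\tau$, for which every algorithm needs $2^{\Omega(\tau)}$ transitions.

The difference is that the index describes the optimal policies for \emph{all} subsidies. These form a path whose starting point is known: for a very low subsidy it is optimal to be always active. We follow the path by slowly raising a cap on the subsidy. Two facts keep errors from accumulating on the way. First, the index determines the advantage of activation up to a bounded factor. This is enough to make progress by regression, although the advantage itself cannot be represented. Second, a good index estimate misranks only a small set of states. A maximal inequality shows that the effect of these mistakes is a small fraction of the current error, simultaneously for all subsidies.

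Several ingredients have precedents. Evaluating each state at a subsidy equal to its own index estimate is the tuning rule of \cite{AB}. Sweeping the subsidy is how indices are computed for a known finite model \cite{Nino01,GGK}. That small action gaps damp errors is familiar from \cite{Farahmand}. Our inner loop is a boosting argument of the kind used for multicalibration \cite{HKRR,Globus}. The lower bound adapts the combination locks with decoys of \cite{KLS,Li}; the additional work lies in making the lock stationary and indexable.

A related line of work dispenses with closure assumptions when the class contains the optimal Q-function \cite{XieJiang,LaanKallus}. The closest in method is \cite{LaanKallus}, which combines local contraction with continuation in a temperature parameter; see also \cite{Curriculum} for continuation along a sequence of tasks. It requires a convex class of Q-functions, an inequality bounding uniform norms by mean square norms on that class, and estimates of occupancy ratios. None of these is needed here.

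Section II sets up the model. Section III gives the scheme and Section IV two examples. Section V proves convergence and Section VI the lower bound.

We write $n$ for time, $m$ for the stage of the scheme, $x$ for states, $u$ for controls and $\lambda$ for the subsidy. A superscript $\alpha$ names an arm when several are present. We put $y_+=\max(y,0)$, $y\wedge y'=\min(y,y')$ and $\spn(f)=\sup f-\inf f$. Functions on the state space are bounded and measurable.

\section{Whittle index for general restless arms}

There are $N$ arms, of which $M$ must be active at each time, where $1\le M<N$. Given the controls, the arms move independently. The index is defined arm by arm, so we consider one arm. Its state $X_n$ lies in a standard Borel space $S$, and its control $U_n$ is $1$ (active) or $0$ (passive). Given the past, the law of the reward $R_n\in[0,1]$ and of $X_{n+1}$ depends only on $(X_n,U_n)$. Under control $u$, the mean reward is $r_u$ and the transition kernel is $P_u$. Both are unknown. A stationary policy is a function $\pi:S\to[0,1]$ giving the probability of activation, and $P_\pi=\pi P_1+(1-\pi)P_0$.

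\head{(C0)} (Mixing) There is an integer $\tau\ge1$ such that $\spn(P_\pi^\tau f)\le\frac12\spn(f)$ for all $\pi$ and $f$.
\medskip

Thus $P_\pi$ has a unique invariant law, and $P_\pi^n(x,\cdot)$ is within $2^{-\lfloor n/\tau\rfloor}$ of it in total variation. Fix a stationary exploration policy, for instance a fair coin. Let $\mu$ be its invariant law, which need not be known. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$.

\head{(C1)} (Smoothing) There are $p\in[1,2)$ and $C\ge1$ such that $\|P_uf\|\le C\|f\|_p$ for all $u$ and $f$.
\medskip

This property is known as hyperboundedness. It holds with $p=1$ if $P_u(x,\cdot)\le C\mu$, which is the pushforward concentrability condition of \cite{XieJiang,KLS,Li}. It is considerably weaker than that condition, as Section IV shows.

With a subsidy $\lambda$ for passivity, the dynamic programming equation is
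\begin{equation}
V_\lambda+\beta_\lambda=\max_{u}\big(r_u+\lambda(1-u)+P_uV_\lambda\big), \label{DP}
\end{equation}
where $\beta_\lambda$ is the optimal average reward. We assume throughout that (\ref{DP}) has a bounded solution for each $\lambda$. This is automatic if all the $P_u(x,\cdot)$ dominate a common nonzero measure, since the right hand side is then a contraction in span. The advantage of activation is
\[
\Delta_\lambda=r_1-r_0-\lambda+(P_1-P_0)V_\lambda .
\]
Indexability means that $\Delta_\lambda(x)$ changes sign only once as $\lambda$ grows. It does so at the Whittle index $W(x)$. We need a quantitative form of this.

\head{(C2)} (Indexability) There is $\kappa>0$ such that $(W(x)-\lambda)\Delta_\lambda(x)\ge\kappa(W(x)-\lambda)^2$ for all $x,\lambda$.

\head{(C3)} (Few near ties) There is $B\ge1$ such that $\mu(|W-\lambda|\le t)\le Bt$ for all $\lambda$ and $t>0$.
\medskip

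Condition (C2) does not ask $\Delta_\lambda$ to be monotone in $\lambda$. The Whittle policy activates the $M$ arms with the largest $W^\alpha(X^\alpha_n)$. We shall use the constants
\[
L=1+2\tau,\qquad \rho=\kappa/L,\qquad \gamma=\tfrac1p-\tfrac12,\qquad \Gamma=(2C^2)^{1/(2-p)} .
\]
For real $y$, let $\I(y)$ be the closed interval with endpoints $\rho y$ and $y$. Lemma 1 below shows that $\rho\le1$ and
\begin{equation}
|W|\le L,\qquad \Delta_\lambda(x)/L\in\I(W(x)-\lambda). \label{cone}
\end{equation}

\section{Learning the Whittle index by regression}

The scheme is given the constants in (C0)--(C3), numbers $\eps,\delta\in(0,1)$, and a finite class $\F$ of functions $S\to[-L,L]$. An infinite class is handled by passing to a net, since $W$ need not belong to $\F$. Put
\begin{equation}
T=1+\tau\Big\lceil\log_2\frac{48L}{\rho\eps}\Big\rceil,\qquad
\theta=\Big(\frac{\rho^2}{144\,T\,\Gamma}\Big)^{1/\gamma},\qquad
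e_*=\frac{\rho\,\theta^{3/2}}{B}. \label{param}
\end{equation}
At stage $m\ge0$ the cap on the subsidy is
\[
\Lambda_m=L\wedge(-L+m\rho e_*/24).
\]
Let $m_0$ be the first $m$ with $\Lambda_m=L$. The target error and the tolerance at stage $m$ are
\[
e_m=e_*(1-\rho/2)^{(m-m_0)_+},\qquad s_m=\rho e_m/24 .
\]
The scheme maintains an index estimate $w_m:S\to[-L,L]$, with $w_0\equiv L$. Write $z_m=w_m\wedge\Lambda_m$.

\emph{Rollouts.} Before the $k$-th rollout, counted from the start of the run, follow the exploration policy for $\tau\lceil\log_2(4k^2/\delta)\rceil$ steps. Call the state reached $X_0$ and set $\lambda=z_m(X_0)$. Choose $U_0$ by a fair coin, and then use $U_n=\1\{w_m(X_n)>\lambda\}$ for $1\le n<T$. Record $X_0$ and
\begin{equation}
Y=\frac2L(2U_0-1)\sum_{n=0}^{T-1}\big(R_n+\lambda(1-U_n)\big). \label{Y}
\end{equation}

\emph{Inner loop.} For $\varphi\in\F$ and a function $f$, let
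\[
\Pi_\varphi f=\operatorname{median}\{f,\ \rho(\varphi-z_m),\ \varphi-z_m\}.
\]
This is the pointwise projection of $f$ on $\I(\varphi-z_m)$, the set of values that (\ref{cone}) would allow if $\varphi$ were the index. Start from $f\equiv0$ and repeat the following round. If it is the $j$-th round of the whole run, collect
\[
n_j=\big\lceil400\,T^2s_m^{-2}\log(8j^2|\F|/\delta)\big\rceil
\]
new rollouts. Let $\widehat E$ denote the average over them, and find
\begin{equation}
\hat\varphi\in\arg\min_{\varphi\in\F}\widehat E\big[(Y-\Pi_\varphi f(X_0))^2\big]. \label{LS}
\end{equation}
If the minimum is less than $\widehat E[(Y-f(X_0))^2]-s_m^2$, replace $f$ by $\frac12(f+\Pi_{\hat\varphi}f)$ and begin another round. Otherwise put $f_m=f$ and leave the loop.

\emph{Index update.} Set
\begin{equation}
w_{m+1}=\operatorname{median}\{-L,\ z_m+f_m,\ L\}. \label{update}
\end{equation}
The output is $\hat w=w_m$ for the first $m\ge m_0$ with $e_m\le\eps$.

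The update (\ref{update}) is a functional version of the index update of \cite{AB}, and the cap moves on a slower time scale. No simulator or reset is used. The scheme can be run inside the $N$-armed system, by pairing the arm being learned with another arm that takes the opposite control.

\section{Examples}

The first example shows that the constants in (C0)--(C3) need not depend on the dimension. The second will give the lower bound.

\subsection{Example with Gaussian dynamics and restart}

Let the state be $(y,\xi)\in\mathbb R^D\times[0,1]$, where $y$ is the condition of a machine and $\xi$ is an observed price. At every step $\xi$ is redrawn uniformly. With probability $\eta>0$ the vector $y$ is redrawn from the standard Gaussian law. Otherwise it moves to $A_uy+(I-A_uA_u^\top)^{1/2}\zeta$, where $\zeta$ is standard Gaussian and $A_0,A_1$ have operator norm at most $a<1$. The mean rewards are $r_0(y)$ and $(\tilde r(y)+\xi)/2$, for arbitrary $r_0,\tilde r$ with values in $[0,1]$.

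Under fair coin exploration, $\mu$ is the product of the Gaussian and uniform laws. Condition (C0) holds with $\tau=\lceil1/\eta\rceil$. Nelson's hypercontractivity theorem \cite{Nelson} gives (C1) with $C=1$ and $p=1+a^2$ for every $D$, although the transition densities relative to $\mu$ are unbounded when $A_u\ne0$. Since $\Delta_\lambda$ is $\xi/2$ plus a function of $y$, (\ref{cone}) shows that (C2) implies (C3) with $B=4L$. So only indexability has to be checked.

Suppose that activation restarts the machine, that is, $A_1=0$. This is a multidimensional analogue of the restart example of \cite{AB}. Take $\psi$ from Lemma 1(i), shifted to have mean zero under $\mu$. Then $P_1\psi=0$, so $\psi\ge(1-\pi)(1+P_0\psi)-1$, and $P_0\psi\ge(1-\eta)\inf\psi$. It follows that $\inf\psi\ge\min\{-1,(1-\eta)\inf\psi\}$, whence $\psi\ge-1$. By (\ref{slope}), the slope of $\Delta_\lambda$ is $-1-P_0\psi\le-\eta$. Thus (C2) holds with $\kappa=\eta$.

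\subsection{Example with a combination lock}

Fix an integer $H\ge4$ and put
\[
a=\frac1{8H},\qquad q=1-\frac1H-a,\qquad \omega=\frac a{512},\qquad b=\frac{\omega}{4H}.
\]
A state consists of a phase $i\in\{1,\dots,H\}$, a price $\xi\in[-\omega,\omega]$ and a label in $[0,1]$. An arm is specified by a key $\sigma\in\{-1,1\}^H$ and three disjoint lists of $4^H$ labels, one for each \emph{type} $k\in\{+,-,0\}$. Unlisted labels have type $0$. The control $u$ is \emph{right} in phase $i$ if $2u-1=\sigma_i$, and \emph{wrong} otherwise. The phase and type make one of three moves.
\begin{itemize}
\item Reset, with probability $1/H$. The new phase is uniform. Independently, the new type is $+,-,0$ with probabilities $2b,\frac12,\frac12-2b$.
\item Jump, with probability $a$. The new pair is $(1,+)$ after a right control and $(1,0)$ after a wrong one.
\item Advance, with probability $q$. For $i<H$ the new pair is $(i+1,k)$ after a right control and $(i+1,0)$ after a wrong one. For $i=H$ it is $(1,0)$.
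\end{itemize}
Then $\xi$ is drawn uniformly, and the label is drawn uniformly from the list of the new type. The reward is Bernoulli, independent of the move, with mean
\[
\tfrac12+u\xi+b_k\1\{i=H,\ u\text{ is right}\},\qquad b_+=\tfrac14,\quad b_-=-b,\quad b_0=0 .
\]
Let $\nu$ be the law of the state after a reset. The arm starts from $\nu$.

Resets reach every phase and type, so exploration is not the difficulty. But the bonus $b_k$ has mean zero under $\nu$: the decoys of type $-$ cancel whatever a partly opened lock would reveal about the key.

\section{Convergence analysis}

Besides (C0)--(C3), we assume in this section:
\begin{itemize}
\item \textbf{(C4)} $\eps\le e_*$, and some $\varphi^*\in\F$ satisfies $\|\varphi^*-W\|\le\rho\eps/24$.
\end{itemize}
Since $T$ is logarithmic in $1/\eps$, the first requirement holds for all $\eps$ below a threshold that is, for fixed $p$, inverse polynomial in $\tau,1/\kappa,B,C$. It ensures that $e_m\ge\eps$ at every stage that is executed.

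Lemma 1 proves (\ref{cone}), and Lemma 2 is the maximal inequality. Lemma 3 uses it to show that a good estimate $w_m$ produces rollouts with a much smaller bias. Lemma 4 analyzes the inner loop. Theorem 1 combines the last two in an induction over the stages.

\head{Lemma 1} (i) Under (C0), $V_\lambda$ is unique up to a constant, and $\spn(V_\lambda)\le L^2$ for $|\lambda|\le L$. For $\lambda\ne\lambda'$, the function $\psi=(V_\lambda-V_{\lambda'})/(\lambda-\lambda')$ satisfies $\spn(\psi)\le2\tau$, and for some policy $\pi$ and some $c_0\in[0,1]$,
\begin{equation}
\psi+c_0=1-\pi+P_\pi\psi,\qquad \frac{\Delta_\lambda-\Delta_{\lambda'}}{\lambda-\lambda'}=-1+(P_1-P_0)\psi . \label{slope}
\end{equation}
(ii) If (C2) also holds, then $\rho\le1$ and (\ref{cone}) holds.

\head{Proof} Suppose that $f+c=g+P_\pi f$ for a constant $c$. Iterating and using (C0),
\begin{equation}
\spn(f)\le\sum_{n\ge0}\spn(P_\pi^ng)\le2\tau\spn(g). \label{poisson}
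\end{equation}
For a maximizing policy in (\ref{DP}), this gives $\spn(V_\lambda)\le2\tau(1+|\lambda|)$, which is at most $L^2$ if $|\lambda|\le L$. The right hand side of (\ref{DP}) equals $r_0+\lambda+P_0V_\lambda+(\Delta_\lambda)_+$. Moreover $(\Delta_\lambda)_+-(\Delta_{\lambda'})_+=\pi(\Delta_\lambda-\Delta_{\lambda'})$ for some $\pi:S\to[0,1]$. Subtracting the equations for $\lambda$ and $\lambda'$ gives (\ref{slope}). Integration against the invariant law of $P_\pi$ shows that $c_0\in[0,1]$, and (\ref{poisson}) bounds $\spn(\psi)$. The same subtraction for two solutions with the same $\lambda$ gives uniqueness.

By (i), $\Delta_\lambda(x)$ is $L$-Lipschitz in $\lambda$. By (C2) and continuity, it vanishes at $W(x)$. This gives $\kappa\le L$ and the inclusion in (\ref{cone}). Next, by (C0) the equation $f+c=r_0+P_0f$ has a bounded solution, and its span is at most $2\tau$. Hence $r_1+P_1f\le r_0+L+P_0f$. So $f$ solves (\ref{DP}) for $\lambda=L$, and $\Delta_L\le0$. This gives $W\le L$. The always active policy gives $W\ge-L$ in the same way. \done

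For $f\ge0$ let $\bar Pf=\max(P_0f,P_1f)$. This operator is monotone, subadditive and positively homogeneous. Under any nonanticipating control, $E[f(X_n)\mid X_0=x]\le\bar P^nf(x)$.

\head{Lemma 2} Let $f\ge0$, $n\ge1$ and $t>0$.

(i) $\|\bar P^nf\|\le\Gamma\|f\|_p$. In particular, $\|\bar P^n(f\1_A)\|\le\Gamma\mu(A)^\gamma\|f\1_A\|$ for every measurable $A$.

(ii) There is a function $f^\sharp$ with $\|f^\sharp\|\le2\Gamma(Bt)^\gamma\|f\|$ such that
\[
\bar P^n\big(f\1\{|W-\lambda|\le t\}\big)(x)\le f^\sharp(x)\qquad\text{for all $x$ and all $\lambda$.}
\]

\head{Proof} By (C1), $\|\bar Pf\|\le\sqrt2C\|f\|_p$. For $r\ge1$, Jensen's inequality gives $(\bar Pf)^r\le\bar P(f^r)$, so
\[
\|\bar Pf\|_{2r}\le(\sqrt2C)^{1/r}\|f\|_{pr}.
\]
Apply this successively with $r=(2/p)^k$, $k=0,\dots,n-1$. The constants multiply to at most $(\sqrt2C)^{2/(2-p)}=\Gamma$, and the last norm dominates that of $L^2(\mu)$. The second claim in (i) follows from H\"older's inequality.

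For (ii), let $S_i=\{2ti\le W<2t(i+1)\}$ for integers $i$. These sets are disjoint, and $\mu(S_i)\le Bt$. Each set $\{|W-\lambda|\le t\}$ is covered by two of them. We may therefore take
\[
f^\sharp=2\Big(\sum_i\big(\bar P^n(f\1_{S_i})\big)^2\Big)^{1/2}.
\]
By (i), $\|f^\sharp\|^2\le4\Gamma^2(Bt)^{2\gamma}\sum_i\|f\1_{S_i}\|^2=4\Gamma^2(Bt)^{2\gamma}\|f\|^2$. \done

We now say in what sense $w_m$ tracks $W$. Where the index is below the cap, the estimate should equal it. Where it is above, the estimate should exceed the cap by at least a fraction $\rho$ of the true excess. Accordingly, let
\[
J_m(x)=\big[\,W(x)-(1-\rho)(W(x)-\Lambda_m)_+\,,\ W(x)\,\big]\subset[-L,L].
\]
Put $d_m(x)=\dist(w_m(x),J_m(x))$ for $m\ge1$, and $d_0\equiv0$. Say that $w_m$ \emph{errs} at $(x,\lambda)$ if $W(x)<\lambda<w_m(x)$ or $w_m(x)\le\lambda<W(x)$. Then
\begin{align}
&|z_m-W\wedge\Lambda_m|\le d_m, \label{a}\\
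&\rho|W(x)-\lambda|\le d_m(x)\quad\text{if $\lambda\in[-L,\Lambda_m]$ and $w_m$ errs at $(x,\lambda)$}. \label{b}
\end{align}
For $m=0$ these hold because $z_0\equiv\Lambda_0=-L$ and $w_0$ never errs at $\lambda=-L$. For $m\ge1$, (\ref{a}) holds because $y\wedge\Lambda_m=W(x)\wedge\Lambda_m$ for all $y\in J_m(x)$. For (\ref{b}), an error of the first kind gives $d_m\ge\lambda-W$. For an error of the second kind, the left endpoint of $J_m$ is at least $\lambda+\rho(W-\lambda)$, while $w_m\le\lambda$.

Let $\bar Y_m(x)=E[Y\mid X_0=x]$ at stage $m$, and define the bias
\[
h_m(x)=\bar Y_m(x)-\Delta_{z_m(x)}(x)/L .
\]

\head{Lemma 3} If $\|d_m\|\le e_m$, then $\|h_m\|\le s_m$.

\head{Proof} Fix $x$, and let $\lambda=z_m(x)$ and $\pi=\1\{w_m>\lambda\}$. Let $g_\lambda(\cdot,u)\ge0$ be the amount by which $u$ falls short of the maximum in (\ref{DP}), so that
\begin{equation}
r_u+\lambda(1-u)=\beta_\lambda+V_\lambda-P_uV_\lambda-g_\lambda(\cdot,u). \label{gap}
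\end{equation}
Note that $g_\lambda(\cdot,0)-g_\lambda(\cdot,1)=\Delta_\lambda$. Write $g^\pi_\lambda=g_\lambda(\cdot,\pi(\cdot))$. Summing (\ref{gap}) along a rollout, for each of the two values of $U_0$, we get
\begin{equation}
Lh_m(x)=-(P_1-P_0)P_\pi^{T-1}V_\lambda(x)-\sum_{n=1}^{T-1}(P_1-P_0)P_\pi^{n-1}g^\pi_\lambda(x). \label{bias}
\end{equation}
By (C0) and Lemma 1, the first term has modulus at most $2^{-(T-1)/\tau}L^2\le L\rho\eps/48\le Ls_m/2$. The $n$-th term of the sum has modulus at most $\bar P^ng^\pi_\lambda(x)$.

The function $g^\pi_\lambda$ vanishes unless $w_m$ errs, and it is at most $L|W-\lambda|$. Take $t=\theta/B$. By (\ref{b}),
\[
g^\pi_\lambda\le\frac L\rho\Big(d_m\1\{|W-\lambda|\le t\}+d_m\1\{d_m>\rho t\}\Big).
\]
By Chebyshev's inequality, $\mu(d_m>\rho t)\le(e_*/(\rho t))^2=\theta$. Apply Lemma 2(ii) to the first summand and Lemma 2(i) to the second. They bound $\bar P^ng_\lambda^\pi$ by a function that does not depend on $\lambda$ and has norm at most $3(L/\rho)\Gamma\theta^\gamma e_m$. This bound can therefore be used with $\lambda=z_m(x)$ varying with $x$. By (\ref{param}),
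\[
\|h_m\|\le\frac{s_m}2+\frac{3T\Gamma\theta^\gamma e_m}{\rho}=s_m .
\]
\done

In the \emph{ideal run}, each rollout starts from a sample of $\mu$ that is independent of the past. In the actual run, the conditional law of the $k$-th starting state is within $\delta/(4k^2)$ of $\mu$, by (C0). The two runs can thus be coupled so that all their rollouts agree with probability at least $1-\delta/2$.

\head{Lemma 4} In the ideal run the following holds with probability at least $1-\delta/2$. Every stage with $\|h_m\|\le s_m$ ends after at most $1+4\|\bar Y_m\|^2/s_m^2$ rounds, and
\[
\big\|\dist\big(f_m,\I(W-z_m)\big)\big\|\le10s_m .
\]

\head{Proof} Condition on the past at the start of round $j$, and drop the subscript $m$. For $\varphi\in\F$ put $v_\varphi=\Pi_\varphi f-f$ and
\[
Z_\varphi=(Y-f)^2-(Y-\Pi_\varphi f)^2=v_\varphi\,(2Y-f-\Pi_\varphi f),
\]
with the functions evaluated at $X_0$. Then $EZ_\varphi=2\langle\bar Y-f,v_\varphi\rangle-\|v_\varphi\|^2$. We have $3\le L\le T$, $|Y|\le3T$ and $|f|,|\Pi_\varphi f|\le2L$. Hence $|Z_\varphi|\le10T|v_\varphi|\le40T^2$. Let $\ell=\log(8j^2|\F|/\delta)$. By Bernstein's inequality, with probability at least $1-\delta/(4j^2)$, every $\varphi\in\F$ satisfies
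\begin{equation}
|\widehat EZ_\varphi-EZ_\varphi|\le\sqrt{\frac{200T^2\|v_\varphi\|^2\ell}{n_j}}+\frac{54T^2\ell}{n_j}\le\frac{\|v_\varphi\|^2+s^2}2 . \label{bern}
\end{equation}
With probability at least $1-\delta/2$ this holds in all rounds, as we now assume.

If a round updates $f$, then $\widehat EZ_{\hat\varphi}>s^2$. With $v=v_{\hat\varphi}$, (\ref{bern}) gives
\[
\|\bar Y-f\|^2-\|\bar Y-f-v/2\|^2=\tfrac12\big(EZ_{\hat\varphi}+\tfrac12\|v\|^2\big)\ge s^2/4 .
\]
Since $\|\bar Y-f\|^2$ starts at $\|\bar Y\|^2$, the bound on the number of rounds follows.

In the last round $\widehat EZ_{\varphi^*}\le s^2$. Now let $v=v_{\varphi^*}$. By (\ref{bern}), $EZ_{\varphi^*}\le(\|v\|^2+3s^2)/2$. Let $y^*(x)$ be the point of $\I(\varphi^*(x)-z(x))$ nearest to $\bar Y(x)$. The endpoints of $\I(y)$ are $1$-Lipschitz in $y$. So (\ref{cone}) gives $|\bar Y-y^*|\le|h|+|\varphi^*-W|$, and hence $\|\bar Y-y^*\|\le2s$ by (C4). Since $f+v$ is the projection of $f$ on an interval containing $y^*$, we have $(y^*-f)v\ge v^2$ pointwise. Therefore
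\[
EZ_{\varphi^*}\ge\|v\|^2-4s\|v\|.
\]
The two bounds give $\|v\|^2\le8s\|v\|+3s^2$, so $\|v\|\le9s$. Finally, $\dist(f,\I(W-z))\le|v|+|\varphi^*-W|$. \done

We can now prove the main theorem. The notation $\widetilde O$ hides an absolute constant and powers of $\log(2L/(\rho\eps\delta))$.

\head{Theorem 1} Assume (C0)--(C4). With probability at least $1-\delta$, from any initial state, the scheme returns $\hat w$ with $\|\hat w-W\|\le\eps$ after
\begin{equation}
\widetilde O\left(\frac{\tau^3\log(2|\F|)}{\rho^5}\Big(\frac1{\eps^2}+\frac{\tau^3}{e_*^5}\Big)\right) \label{main}
\end{equation}
transitions, having solved $\widetilde O\big(\tau^3/(\rho e_*)^3\big)$ problems of the form (\ref{LS}). For fixed $p$, the number $1/e_*$ is bounded by a polynomial in $\tau$, $1/\kappa$, $B$, $C$ and $\log(1/\eps)$.

\head{Proof} We work on the event that the actual and ideal runs agree and that the conclusion of Lemma 4 holds. We show by induction that $\|d_m\|\le e_m$. This is clear for $m=0$. Suppose it holds at a stage $m$ that is executed. By Lemmas 3 and 4,
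\[
f_m=\chi\,(W-z_m)+\zeta,\qquad \rho\le\chi\le1,\quad\|\zeta\|\le10s_m,
\]
for some functions $\chi$ and $\zeta$. Consequently,
\[
z_m+f_m=\big[W-(1-\chi)(W-\Lambda_m)_+\big]+(1-\chi)(z_m-W\wedge\Lambda_m)+\zeta .
\]
The bracket lies in $J_m$. By (\ref{a}), the second term has modulus at most $(1-\rho)d_m$. The clipping in (\ref{update}) does not increase the distance to $J_m$. Passing from $J_m$ to $J_{m+1}$ moves the left endpoint by at most $\Lambda_{m+1}-\Lambda_m\le s_m$. Hence
\[
\|d_{m+1}\|\le(1-\rho)e_m+11s_m\le(1-\rho/2)e_m\le e_{m+1}.
\]
This completes the induction. For $m\ge m_0$ we have $J_m=\{W\}$, so $\|w_m-W\|\le e_m$. The accuracy claim follows.

It remains to count. By (\ref{cone}) and Lemma 3, $\|\bar Y_m\|\le\|W-z_m\|+s_m$. There are $m_0=O(L/(\rho e_*))$ stages with $m<m_0$. In each of them $\|\bar Y_m\|\le3L$, so there are $O(L^2/(\rho e_*)^2)$ rounds. For $m\ge m_0$ we have $\|\bar Y_m\|\le2e_m$, so a stage has $O(\rho^{-2})$ rounds. There are $\widetilde O(1/\rho)$ such stages, and the sum of $e_m^{-2}$ over them is $O(1/(\rho\eps^2))$. A round at stage $m$ uses $\widetilde O(\tau^2\log(2|\F|)/(\rho e_m)^2)$ rollouts. A rollout and the exploration before it take $\widetilde O(\tau)$ transitions. Summing gives (\ref{main}). \done

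The constants $B,C,p$ enter (\ref{main}) only through the burn-in term. Also, (C3) was used only for $t=\theta/B$. The theorem therefore applies as well to finite state spaces on which the index is spread finely enough.

The factor $\log|\F|/\eps^2$ cannot be improved. Take states $(y,\xi)\in\{1,\dots,D\}\times[0,1]$, drawn afresh at each step under both controls, with $\xi$ uniform and independent of $y$. Let $r_0=0$ and $r_1=(\xi+\1_A(y))/2$ for an unknown set $A$. Then (C0)--(C3) hold with absolute constants, and $W=r_1$ lies in a class of size $2^D$. An estimate of $W$ within $\eps$ predicts $\1_A$ with error probability at most $16\eps^2$. For small $\eps$ and a suitable law of $y$, this takes $\Omega(D/\eps^2)$ samples \cite{EHKV}.

The next result translates Theorem 1 into statements about control. Part (ii) concerns the $N$-armed system. Part (iii) shows that it is enough to represent the optimal policies along a grid of subsidies.

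\head{Corollary 1} (i) If $\|\hat w-W\|\le\eps$, then for every $\lambda$ the policy $\1\{\hat w>\lambda\}$ has average reward at least $\beta_\lambda-L\Gamma\eps$ under the subsidy $\lambda$.

(ii) Let $N$ arms, not necessarily identical, satisfy (C0)--(C3) with common constants and start independently from their laws $\mu^\alpha$. Let $\hat w^\alpha$ be fixed estimates, each within $\eps$ of $W^\alpha$ in $L^2(\mu^\alpha)$. Under any control and at any given time, the estimates rank the $N$ arms exactly as the Whittle indices do, except with probability at most $2N^2\Gamma^2(B\sqrt\eps)^\gamma$.

(iii) Let $\eps\le e_*$ and $K=\lceil48L/(\rho\eps)\rceil$. Suppose that a known finite family $\A$ contains the sets $\{W>-L+2Lk/K\}$ for $1\le k\le K$. Then Theorem 1 holds for a known class $\F$ with $\log|\F|\le K\log|\A|$.

\head{Proof} If an arm starts from $\mu$, Lemma 2(i) gives
\begin{equation}
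Ef(X_n)\le\Gamma\|f\|\qquad(f\ge0,\ n\ge0) \label{occ}
\end{equation}
under any control. For the policy in (i) we have $g_\lambda^\pi\le L|\hat w-W|$. Averaging (\ref{gap}) over time proves (i), since by (C0) the average reward does not depend on the initial law.

For (ii), let $t=\sqrt\eps$. The rankings agree if all estimation errors are at most $t/2$ and all the true indices are more than $t$ apart. By (\ref{occ}) and Markov's inequality, the first condition fails with probability at most $2N\Gamma t$. For two arms $\alpha\ne\alpha'$ and $n\ge1$, condition on the past and on $X_n^{\alpha'}$. Apply Lemma 2(ii) for one step, with $f\equiv1$ and $\lambda=W^{\alpha'}(X^{\alpha'}_n)$, and then (\ref{occ}). The two indices are within $t$ with probability at most $2\Gamma^2(Bt)^\gamma$. For $n=0$ this bound follows from (C3). A union bound over the pairs proves (ii).

For (iii), let $\F$ consist of the functions $-L+(2L/K)\sum_{k=1}^K\1_{A_k}$ with $A_k\in\A$. One of them is uniformly within $2L/K\le\rho\eps/24$ of $W$. \done

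\section{Lower bound for a single subsidy}

By Corollary 1, a class that contains the optimal policies for polynomially many subsidies allows each of them to be learned from polynomially many transitions. We now show that one subsidy does not suffice, using the arms of Section IV-B.

\head{Lemma 5} For any exploration policy, every combination lock arm satisfies (C0)--(C3) with $\tau=H$, $p=1$, $C=O(H^4)$, $\kappa=1/(514H)$ and $B=O(H^2)$. At $\lambda=0$, the right control is better than the wrong one by at least $2\omega$ in every state.

\head{Proof} Since $P_u(x,\cdot)\ge\nu/H$, equation (\ref{DP}) is solvable, (C0) holds with $\tau=H$, and every invariant law dominates $\nu/H$. The law $\nu$ gives each pair $(i,k)$ mass at least $2b/H$. Hence $P_u(x,\cdot)\le H^2\mu/(2b)$, which gives (C1).

Let $\bar V(i,k)$ be the average of $V_\lambda$ over the price and the label. Put $v^k_H=b_k$, and $v^k_i=q(\bar V(i+1,k)-\bar V(i+1,0))$ for $0\le i<H$. Put also $c=(a/q)v_0^+$. These are functions of $\lambda$, and $v_i^0=0$. At a state with phase $i$, type $k$ and price $\xi$,
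\begin{equation}
\Delta_\lambda=\xi-\lambda+\sigma_i(c+v_i^k). \label{lockadv}
\end{equation}
The value of the wrong control does not depend on the type. So, with $G(y)=E(y+\xi)_+$ and $y_i=c-\sigma_i\lambda$,
\begin{equation}
v^k_{i-1}=q\big[G(y_i+v_i^k)-G(y_i)\big],\qquad1\le i\le H. \label{rec}
\end{equation}
The derivative $G'$ is the distribution function of $\xi$. Hence $0\le v_i^+\le\frac14$, $-b\le v_i^-\le0$ and $0\le c\le a/4$. Also $G(y_i+v)-G(y_i)\ge v-|\lambda|-\omega$, and $q^H\ge(1-2/H)^H\ge\frac1{16}$. With $\lambda_1=1/(256H)$ we obtain
\begin{equation}
v_i^+\ge\tfrac1{64}-H(|\lambda|+\omega)\ge\tfrac1{128}\qquad\text{for }|\lambda|\le\lambda_1. \label{open}
\end{equation}
At $\lambda=0$ it follows that $c\ge a/128=4\omega$. Thus $\sigma_i\Delta_0\ge4\omega-b-\omega\ge2\omega$, which is the last claim.

For (C2), note that $c$ and $v_i^k$ are Lipschitz in $\lambda$ by Lemma 1(i). Denote their derivatives, which exist almost everywhere, by dots. The same lemma gives $|\dot c|\le2Ha=\frac14$. From (\ref{rec}),
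\begin{equation}
\dot v^k_{i-1}=qG'(y_i+v_i^k)\dot v_i^k+q\big[G'(y_i+v_i^k)-G'(y_i)\big](\dot c-\sigma_i),\qquad\dot v^k_H=0. \label{der}
\end{equation}
We distinguish three cases.
\begin{itemize}
\item \emph{Case 1: $k\in\{0,-\}$.} The last term of (\ref{der}) has modulus at most $b/\omega$. So $|\dot v_i^k|\le Hb/\omega=\frac14$, and $\Delta_\lambda$ has slope at most $-\frac12$ on the whole line.

\item \emph{Case 2: $k=+$ and $\sigma_i=1$.} For $\lambda\ge\omega$, the last term of (\ref{der}) is nonpositive in the phases where the key is $1$. It vanishes in the other phases, since both arguments of $G'$ are then at least $\omega$. Hence all the $v^+_j$ are nonincreasing on $[\omega,\infty)$, and $\Delta_\lambda$ has slope at most $-\frac34$ there. On $[-\lambda_1,\omega]$, (\ref{open}) gives $\Delta_\lambda\ge\frac1{128}-2\omega\ge\frac1{256}$. For $\lambda<-\lambda_1$ we have $\Delta_\lambda\ge|\lambda|-\omega\ge|\lambda|/2$. As $\Delta_1<0$, there is a unique zero $W$, and it lies in $(\omega,1)$. On the three ranges, $\Delta_\lambda/(W-\lambda)$ is at least $\frac34$, $\frac1{512}$ and $\lambda_1/(2+2\lambda_1)\ge1/(514H)$ respectively.

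\item \emph{Case 3: $k=+$ and $\sigma_i=-1$.} Replacing $(\lambda,\sigma,\xi)$ by $(-\lambda,-\sigma,-\xi)$ interchanges the two controls and changes the sign of $\Delta_\lambda$. This reduces the claim to Case 2.
\end{itemize}
So (C2) holds. Under $\mu$ the price is uniform and independent of $(i,k)$. By (\ref{cone}) and (\ref{lockadv}), $\mu(|W-\lambda|\le t)\le\mu(|\Delta_\lambda|\le Lt)\le Lt/\omega$, which is (C3). \done

\head{Theorem 2} For every $H\ge4$ there are a family of arms on a common state space and a family $\A$ of $2^H$ sets with the following properties. Each arm satisfies (C0)--(C3) with $\tau=H$, $p=1$ and $C,B,1/\kappa=O(H^4)$. Its optimal active set $\{W>0\}$ for the subsidy $0$ belongs to $\A$. Yet for any algorithm that observes at most $2^H/20$ transitions and returns a stationary policy, there is an arm on which, with probability at least $\frac14$, that policy has average reward less than $\beta_0-2^{-14}H^{-2}$.

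\head{Proof} Take the combination lock arms, and let $\A$ consist of the sets that depend only on the phase. By Lemma 5, only the last claim needs proof.

Draw the key uniformly, and the entries of the lists independently and uniformly from $[0,1]$. Run the algorithm for $n\le2^H/20$ transitions. Then draw a test state from $\nu$, and a test control from the returned policy. The probability that some list position is drawn twice is at most $(n+2)^2/(2\cdot4^H)\le\frac1{20}$. At this cost in total variation, we may replace all the labels seen by uniform variables independent of everything else. We may also tell the algorithm which of the three moves occurs at each step.

Say that the lock is \emph{opened} when the algorithm advances through the phases $1,\dots,H$ in consecutive steps and all $H$ controls are right. We claim that until then, given the key, the past observations and the current control $u$, the reward is Bernoulli with mean $\frac12+u\xi$. This is clear outside phase $H$. In phase $H$, trace the trajectory back to the latest time at which it was in phase $1$ or had just been drawn from $\nu$. If it was in phase $1$, then one of the controls since that time is wrong, and there is no bonus. Otherwise nothing observed since that time depends on the type drawn. The bonus is then either zero or has conditional mean $2b\cdot\frac14-\frac12b=0$. This proves the claim.

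The laws of the moves, phases and prices depend on neither the key nor the types. So, until the lock is opened, the experiment can be coupled with one in which all observations and controls are independent of the key. In that experiment the lock is opened with probability at most $n2^{-H}\le\frac1{20}$, and the test control is wrong with probability $\frac12$. In the original experiment it is therefore wrong with probability at least $\frac25$.

Let $Z\in[0,1]$ be the probability that the returned policy is wrong at a state drawn from $\nu$. For some arm we have $EZ\ge\frac25$, and hence $P(Z\ge\frac15)\ge\frac14$. The invariant law of the policy dominates $\nu/H$. By (\ref{gap}) and Lemma 5, its average reward is at most $\beta_0-2\omega Z/H$. Finally, $2\omega/(5H)>2^{-14}H^{-2}$. \done

\section{Conclusions}

Under (C0)--(C3), the Whittle index can be learned at the rate of ordinary regression with any class that approximates it. Knowing a class for a single optimal policy does not give even a polynomial bound. Three limitations remain. The burn-in is a polynomial of high degree, and the degree grows as $p$ approaches $2$. The problems (\ref{LS}) need not be convex, and we have bounded only their number. Condition (C1) excludes deterministic motion on a continuum, as occurs in belief state models. It would be interesting to treat such models, and to decide whether (C3) can be dropped.

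\begin{thebibliography}{99}

\bibitem{AB} K.~E. Avrachenkov and V.~S. Borkar. Whittle index based Q-learning for restless bandits with average reward. \emph{Automatica}, 139:110186, 2022. arXiv:2004.14427.

\bibitem{BLINQ} J. Charles-Rebuff\'e, N. Gast and B. Gaujal. Model-based learning of Whittle indices. arXiv:2511.20397, 2025.

\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82:247--261, 1989.

\bibitem{Farahmand} A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. In \emph{NIPS}, 2011.

\bibitem{GGK} N. Gast, B. Gaujal and K. Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. \emph{Mathematical Methods of Operations Research}, 97:391--436, 2023.

\bibitem{Globus} I. Globus-Harris, D. Harrison, M. Kearns, A. Roth and J. Sorrell. Multicalibration as boosting for regression. In \emph{ICML}, 2023.

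\bibitem{HKRR} \'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem{Kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem{KLS} A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. In \emph{COLT}, 2025. arXiv:2504.05405.

\bibitem{Li} G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

\bibitem{Curriculum} Q. Li, Y. Zhai, Y. Ma and S. Levine. Understanding the complexity gains of single-task RL with a curriculum. In \emph{ICML}, 2023.

\bibitem{NeurWIN} K. Nakhleh, S. Ganji, P.-C. Hsieh, I-H. Hou and S. Shakkottai. NeurWIN: Neural Whittle index network for restless bandits via deep RL. In \emph{NeurIPS}, 2021.

\bibitem{DeepTOP} K. Nakhleh and I-H. Hou. DeepTOP: Deep threshold-optimal policy for MDPs and RMABs. In \emph{NeurIPS}, 2022.

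\bibitem{Nelson} E. Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 12:211--227, 1973.

\bibitem{Nino01} J. Ni\~no-Mora. Restless bandits, partial conservation laws and indexability. \emph{Advances in Applied Probability}, 33:76--98, 2001.

\bibitem{NinoReview} J. Ni\~no-Mora. Markovian restless bandits and index policies: A review. \emph{Mathematics}, 11:1639, 2023.

\bibitem{Papa} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 24:293--305, 1999.

\bibitem{Robledo} F. Robledo Rela\~no, V. Borkar, U. Ayesta and K. Avrachenkov. Tabular and deep learning for the Whittle index. arXiv:2406.02057, 2024.

\bibitem{LaanKallus} L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927.

\bibitem{Weber} R.~R. Weber and G. Weiss. On an index policy for restless bandits. \emph{Journal of Applied Probability}, 27:637--648, 1990.

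\bibitem{Whittle} P. Whittle. Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A:287--298, 1988.

\bibitem{XieJiang} T. Xie and N. Jiang. Batch value-function approximation with only realizability. In \emph{ICML}, 2021.

\bibitem{Xiong} G. Xiong and J. Li. Finite-time analysis of Whittle index based Q-learning for restless multi-armed bandits with neural network function approximation. In \emph{NeurIPS}, 2023. arXiv:2310.02147.

\end{thebibliography}

\end{document}
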